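# Domain Adaptation with Learned Coupled Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupled subspace lets source labels determine the weights of target features that never occur in the source. The known guarantee assumes that this subspace is given exactly, although in practice it is estimated from unlabeled data. What does estimating it cost? We give a finite sample target error bound for a learned coupling. It holds for every source design, needs only bounded noise variances, and reduces to the bound of Blitzer, Foster and Kakade, constant included, when the coupling is known. Under mild conditions we prove a lower bound that matches it up to a universal constant, with no logarithmic gap. Both bounds apply to couplings learned by canonical correlation analysis from Gaussian views. The optimal rate requires a different algorithm: least squares on the learned subspace can fail completely where our estimator is consistent.

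## 1 Introduction

A model trained on book reviews never sees the word *dishwasher*. It can still learn a weight for that word if the good predictors for kitchen reviews form a low-dimensional subspace which ties the new word to familiar ones. Blitzer, Foster and Kakade [3] made this precise. Their main result (Theorem 5 there) bounds the expected target regret of least squares on a $k$-dimensional coupled subspace by

$$\frac1n\sum_{i=1}^k\frac1{\lambda_i}.\tag{1}$$

Here $n$ is the number of labels, and the $\lambda_i$ measure how much the training inputs vary along the subspace.

The bound treats the subspace as known, while the algorithm learns it from unlabeled text. Under distribution shift this difference is serious. The weights of novel features are extrapolated from those of shared features, so a small error on the shared features can become a large error on the target.

In this work we remove the assumption of a known coupling and determine the resulting error. Suppose, for illustration, that the source is isotropic on $d_0$ shared features, that there are $d_1$ novel features, and that the unlabeled sample has effective size $m$. Under the conditions in Section 4.2, the optimal regret has order

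$$\min\left\{1,\ \Big(\frac1n+\frac1m\Big)\sum_{i=1}^k\Big(\frac1{\lambda_i}+\frac{d_0}{m\lambda_i^2}\Big)+\frac{d_0}{n+m}+\frac{d_1}{m}\right\}.\tag{2}$$

Our theorems give the corresponding formula for an arbitrary source design.

Two later lines of work are closest to ours. Minimax analyses of regression under covariate shift [15, 16, 18] and of linear inverse problems [13] extend (1) to ellipsoids and related sets, but they take the set as known. Analyses of representation learning [9, 14, 19] estimate the subspace, but they draw the labels for the final task from the test distribution. We treat a learned subspace and a shifted, possibly singular, labeled design together. To our knowledge these are the first matching bounds for that problem.

## 2 Setting

We choose coordinates on the $d$-dimensional span of the target inputs so that their second moment matrix is $I$. The target regret of a predictor $\hat\beta$ is then $|\hat\beta-\beta|^2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. As in [3], the training inputs are fixed, and they may include some target inputs.

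**Assumption 1.** *(Linear Labels) The labels are $y=X\beta+\xi$, where $X\in\mathbb R^{n\times d}$, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I$.*

Independent labels with variance at most one satisfy this. Source-specific features are handled by projecting $y$ and $X$ off their columns, which preserves the assumption. The proof in [3] takes those columns to be uncorrelated with the shared ones, and then $X$ is unchanged.

Let $S=X^\top X$ have eigenvalues $s_1\ge\dots\ge s_d\ge0$. The null space of $S$ consists of the novel directions.

### 2.1 Learning the Coupling from Unlabeled Data

Couplings are learned by predicting one part of an unlabeled instance from another [1, 4, 10]. Following [4], we call the $k$ predicted quantities *pivots*. They may be frequent words, or canonical variates of a second view. The coupled subspace is the span of their predictors. We place the same kind of assumption on pivots as on labels.

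**Assumption 2.** *(Learned Coupling) We have $\beta=\Theta w$ for unknown $\Theta\in\mathbb R^{d\times k}$ and $w\in\mathbb R^k$ with $\|\Theta\|\le1$ and $|w|\le1$. There are three unlabeled target batches, with fixed inputs $X_b$ and pivots*

$$V_b=X_b\Theta+N_b,\qquad X_b^\top X_b\succeq mI,\qquad b=1,2,3.$$

*The rows of $N_1,N_2,N_3$ are independent of each other and of $\xi$. Each has mean zero and covariance at most $I$.*

The noise laws are unknown and may differ between rows. Least squares on batch $b$ gives an estimate

$$\Theta_b=\Theta+\sum_i h_{bi}e_{bi}^\top,\qquad \sum_i h_{bi}h_{bi}^\top\preceq I/m,\tag{3}$$

where $e_{bi}^\top$ is a row of $N_b$ and $h_{bi}$ is a column of $(X_b^\top X_b)^{-1}X_b^\top$. Our upper bound uses the batches only through (3).

The unit radius is a normalization. If $|w|\le B$, we apply our results to the design $BX$ and the vector $\beta/B$, and multiply the regret by $B^2$.

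## 3 Generalization under a Learned Representation

A source direction is useful for transfer only to the extent that both the labels and the coupling are accurate along it. We therefore replace $S$ by the *saturated* matrix

$$W=mS(S+mI)^{-1},\qquad\text{with eigenvalues}\quad \omega_j=\frac{ms_j}{s_j+m}.$$

Our algorithm has two steps.

1. Solve
$$\Theta_1^\top W\Theta_2\,\tilde w=m\,\Theta_1^\top(S+mI)^{-1}X^\top y,\tag{4}$$
taking $\tilde w=0$ if the system is singular. Let $\hat w$ be the projection of $\tilde w$ onto the unit ball.
2. Compute $\tilde\beta=(S+mI)^{-1}(X^\top y+m\Theta_3\hat w)$. Let $\hat\beta$ be its projection onto the unit ball.

The first step uses one estimate of the coupling as an instrument for another. This is the split-sample instrumental variables idea [2]. The second step is ridge regression centered at the coupled predictor.

The matrix in (4) need not be close to its mean in relative operator norm, and its inverse need not have any finite moment. The following lemma controls it through determinants. Second moments of determinants were used to locate spectra in [5], and determinant weights to average inverses in [8].

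**Lemma 3.** *(Stable Inversion) Let $e_i\in\mathbb R^k$ be finitely many independent centered vectors with covariances at most $I$. Let $\Delta=\sum_i l_ie_i^\top$, where the $l_i$ are fixed and $t=\sum_i|l_i|^2\le1/16$. The event $\Omega=\{\det(I+\Delta)\ge1/2\}$ has probability at least $1-5t$. For all fixed vectors $u_i$ and every fixed matrix $N$ with $k$ rows,*

$$\mathbb E\Big[\mathbf 1_\Omega\Big\|\Big(\sum_iu_ie_i^\top\Big)(I+\Delta)^{-1}N\Big\|_F^2\Big]\le22\,\|N\|_F^2\sum_i|u_i|^2 .$$

*Proof.* Write $p(l)=\det(I+\sum_il_ie_i^\top)$. Sylvester's identity and the expansion in principal minors give

$$p(l)=1+\sum_{J\ne\emptyset}\det[e_i^\top l_j]_{i,j\in J}.$$

The term indexed by $J$ is linear in each $e_i$ with $i\in J$ and involves no other $e_i$. So the terms are centered and mutually orthogonal.

That term is also the inner product of $\bigotimes_{i\in J}e_i$ with $\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i\in J}l_{\pi(i)}$. The first tensor has second moment matrix at most $I$. The second has squared norm $|J|!\det[l_i^\top l_j]_{i,j\in J}$, which is at most $|J|!\prod_{i\in J}|l_i|^2$ by Hadamard's inequality. Summing over $J$, whenever $t<1$ we obtain

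$$\mathbb E(p(l)-1)^2\le\sum_{r\ge1}t^r=\frac t{1-t}.\tag{5}$$

Chebyshev's inequality gives the first claim.

Next take scalars with $\sum_i\alpha_i^2=1$ and a vector with $|v|=1/4$. By the matrix determinant lemma,

$$Y:=\Big(\sum_i\alpha_ie_i\Big)^{\!\top}\operatorname{adj}(I+\Delta)\,v=\frac{p\big((l_i+\alpha_iv)_i\big)-p\big((l_i-\alpha_iv)_i\big)}2 .$$

Since $\sum_i|l_i\pm\alpha_iv|^2\le1/4$, (5) gives $\mathbb EY^2\le1/3$. By homogeneity, $\mathbb EY^2\le\frac{16}3|\alpha|^2|v|^2$ for all $\alpha$ and $v$. On $\Omega$, replacing the adjugate by the inverse multiplies $Y^2$ by at most $4$. Sum over the coordinates of the $u_i$ and the columns of $N$. □

Let $G=\Theta^\top W\Theta$ have eigenvalues $\mu_1\ge\dots\ge\mu_k$. Let $\nu=\sum_j s_j/(s_j+m)$, and define

$$T_1=\sum_{i=1}^k\frac1{\mu_i},\qquad T_2=\nu\sum_{i=1}^k\frac1{\mu_i^2},\qquad T_3=\sum_{j=1}^d\frac1{s_j+m}.$$

The term $T_1$ is (1) computed with the saturated design. The term $T_2$ is the cost of locating a weak coupling among many noisy shared features. The term $T_3$ remains even if $w$ is known.

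**Theorem 4.** *(Generalization) Suppose that Assumptions 1 and 2 hold and $\mu_k>0$. Let $\kappa=s_1/(s_1+m)$. Then*

$$\big(\mathbb E|\hat\beta-\beta|^2\big)^{1/2}\le\sqrt{T_1}+\sqrt{T_3}+100\sqrt{\kappa T_1+T_2}.$$

*In particular, the expected regret is at most $C\min\{1,T_1+T_2+T_3\}$ for a universal constant $C$.*

The proof is in Appendix A.1. There is no condition on the design, the dimensions or the spread of the $\mu_i$, and the algorithm does not use the $\mu_i$.

To recover (1), let $\Theta$ be an orthonormal basis of the coupled subspace, so that $\Theta^\top S\Theta$ has eigenvalues $n\lambda_i$. As $m\to\infty$ we have $\mu_i\to n\lambda_i$, while $\kappa$, $T_2$ and $T_3$ vanish. The regret bound tends to exactly (1), for every radius $B$.

Our second theorem shows that all three terms are necessary. Given numbers $\mu_1\ge\dots\ge\mu_k>0$, define $T_1$ and $T_2$ from them. Let $\mathcal C(\mu)$ be the set of pairs $(\Theta,w)$ with $\|\Theta\|\le1$ and $|w|\le1$ such that the $i$th largest eigenvalue of $\Theta^\top W\Theta$ is at least $\mu_i$ for every $i$. This class is nonempty exactly when $\mu_i\le\omega_i$ for all $i$. We ask for this with some slack: there are distinct indices $j_1,\dots,j_k$ such that

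$$64\mu_i\le\omega_{j_i}\ \text{ for all } i,\qquad \sum_i\omega_{j_i}\le\frac12\sum_j\omega_j.\tag{6}$$

For every design, $\mu_i\le\omega_{2i}/64$ suffices. If the top $k$ eigenvalues carry at most half the trace of $W$, then $\mu_i\le\omega_i/64$ suffices.

**Theorem 5.** *(Optimality) Suppose that $k\ge2$, $m\ge d$, $\dim\ker S\ge k$, and (6) holds. Let $\xi\sim N(0,I)$. Suppose the learner observes $y$ and $\hat\Theta=\Theta+Z/\sqrt{Lm}$, where $L\ge1$ and $Z$ is an independent standard Gaussian matrix. Then*

$$\inf_{\hat\beta}\ \sup_{\mathcal C(\mu)}\ \mathbb E|\hat\beta-\beta|^2\ge c_L\min\{1,T_1+T_2+T_3\},$$

*where $c_L>0$ depends only on $L$. This remains true if the singular values of $\Theta$ are restricted to $[1/4,1]$.*

The proof is in Appendix A.2. When $X_b^\top X_b=mI$ and the pivot noise is standard Gaussian, the average of the $\Theta_b$ is sufficient for the unlabeled data and has this form with $L=3$. Theorems 4 and 5 then determine the minimax regret up to a universal constant.

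We now compare with earlier rates. Without shift, $S=nI$. For orthonormal $\Theta$ and $m\ge\max(n,d)$, our rate becomes $k/n+d/m$, the additive form familiar from representation learning [9, 19]. Under shift, $T_2$ contributes the term $\sum_i d_0/(nm\lambda_i^2)$ in (2). This term involves both sample sizes, and it can dominate all the others.

Terms like $T_2$ have a history in other models. A second-order term appears in the asymptotic variance for errors-in-variables regression [11]. Square-root thresholds, analogous to $\mu_k\gg\sqrt\nu$, govern many weak instruments [7, 17]. Those results are asymptotic, with a fixed number of coefficients. Inverse problems with noisy operators have also been studied over smoothness classes [12]. Theorem 4 is a finite sample bound, uniform in $k$ and in the spectrum, and it needs only two moments.

## 4 Examples

### 4.1 Learning the Projection by CCA

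The experiments in [3] learn the coupling by canonical correlation analysis (CCA). Suppose that a target input $x\in\mathbb R^d$ and a second view $v\in\mathbb R^{d'}$ are centered and jointly Gaussian, with unknown covariance and nonsingular marginals. Suppose that exactly $k$ canonical correlations are nonzero, and that each of these is at least $\rho$, where $\rho\le1/2$. Let $\beta$ lie in the span of the corresponding canonical directions of $x$, with $\mathbb E(\beta^\top x)^2\le1$.

We observe $M$ unlabeled pairs, independent of each other and of $\xi$. Set $m=\rho^2M$, and compute the $\mu_i$ from an orthonormal basis of the canonical subspace.

**Corollary 6.** *(CCA) There are universal constants $C_0,C,c>0$ with the following property. Suppose that Assumption 1 holds, $S$ is singular, and $m\ge C_0(d+d')$. Then an estimator given only the data, $k$ and $\rho$ has expected regret at most $C\min\{1,T_1+T_2+T_3\}$.*

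*Conversely, suppose also that $k$, $S$ and $\mu$ satisfy the conditions of Theorem 5. Then every estimator has worst-case regret at least $c\min\{1,T_1+T_2+T_3\}$ over such models with eigenvalues at least $\mu_1,\dots,\mu_k$.*

The proof is in Appendix A.3.

### 4.2 Adaptation with an Isotropic Source

Let $S$ be $n$ times the projection onto $d_0$ shared features, and let $d_1=d-d_0$. Then $\mu_i=\lambda_i\,nm/(n+m)$ and $\nu=d_0n/(n+m)$, which gives (2). The lower bound applies when $k\ge2$, $d_0\ge2k$, $d_1\ge k$, $m\ge d$ and all $\lambda_i\le1/64$.

With a known coupling and positive $\lambda_i$, unlimited source labels give perfect transfer [3]. With a learned coupling they leave a regret of order

$$\min\Big\{1,\ \sum_i\Big(\frac1{m\lambda_i}+\frac{d_0}{m^2\lambda_i^2}\Big)+\frac{d_1}m\Big\}.$$

### 4.3 Least Squares on the Learned Subspace

The usual procedure [3, 9, 19] fits least squares on the range of an estimate $\hat\Theta$. This can fail even when that range converges to the true subspace.

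**Proposition 7.** *(Failure of Plug-in) In Section 4.2, fix $k$ and let $d_0=d_1=d/2\to\infty$. Let $\Theta$ be orthonormal, with $|w|=1$ and every $\lambda_i=d^{-1/2}$. Let $n=m$ with $d\ll m\ll d^{3/2}$. Take $X_b^\top X_b=mI$ and standard Gaussian pivot noise. Then least squares on the range of $\hat\Theta=(\Theta_1+\Theta_2+\Theta_3)/3$ has expected regret at least $1-o(1)$. Our estimator has expected regret $O(d/m)=o(1)$.*

*Proof.* The second claim follows from Theorem 4, since $T_1=O(\sqrt d/m)$, $T_2=O(d^2/m^2)$ and $T_3\le d/m$.

For the first, let a subscript $s$ denote the shared rows. Given $\hat\Theta$, the fitted coefficient has mean $\bar w=\hat\Theta_s^+\Theta_sw$. Since $k$ is fixed, all singular values of $\hat\Theta_s-\Theta_s$ equal $(1+o_P(1))\sqrt{d/(6m)}$. Also $\|\Theta_s\|=d^{-1/4}=o(\sqrt{d/m})$. Hence $\bar w\to0$ in probability, while $\|\hat\Theta\|\to1$. By Jensen's inequality the conditional regret is at least $|\hat\Theta\bar w-\beta|^2$, which tends to $1$ in probability. □

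### 4.4 Scope of the Assumptions

The upper bound relies on linear pivot regressions and on a known bound for $|w|$. Some dependence on $|w|$ is unavoidable, since after rescaling $T_3$ contributes $B^2/m$ for each novel direction. We do not claim optimality when $k=1$, when $m<d$, when there are fewer than $k$ novel directions, or when (6) fails. Theorem 4 still holds in those cases. The constant $100$ has not been optimized.

## 5 Conclusion

We extended the coupled subspace bound to couplings learned from finitely many unlabeled examples, and showed that the extension is sharp up to constants. Learning the coupling caps the information in each source direction, adds a second-order penalty for weak couplings, and leaves an error on each novel feature. Using independent estimates of the coupling attains the optimal rate under a variance assumption alone. Sharp rates for many pivots with slowly decaying canonical correlations remain to be determined.

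## References

[1] R. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. In *ICML*, 2007.

[2] J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business and Economic Statistics*, 1995.

[3] J. Blitzer, D. Foster, and S. Kakade. Domain adaptation with coupled subspaces. In *AISTATS*, 2011. Numbering follows the anonymous manuscript.

[4] J. Blitzer, R. McDonald, and F. Pereira. Domain adaptation with structural correspondence learning. In *EMNLP*, 2006.

[5] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields*, 2022.

[6] G. Chamberlain and G. Imbens. Random effects estimators with many instrumental variables. *Econometrica*, 2004.

[7] J. Chao and N. Swanson. Consistent estimation with a large number of weak instruments. *Econometrica*, 2005.

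[8] M. Dereziński and M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*, 2019.

[9] S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. In *ICLR*, 2021.

[10] D. Foster, R. Johnson, S. Kakade, and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, TTI-Chicago, 2009.

[11] L. Gleser. Estimation in a multivariate "errors in variables" regression model: large sample results. *Annals of Statistics*, 1981.

[12] M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Annals of Statistics*, 2008.

[13] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 2018.

[14] J. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. In *NeurIPS*, 2021.

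[15] Q. Lei, W. Hu, and J. Lee. Near-optimal linear regression under distribution shift. In *ICML*, 2021.

[16] Y. Liu, H. Zhang, Q. Chen, and C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047, 2025.

[17] A. Mikusheva and L. Sun. Inference with many weak instruments. *Review of Economic Studies*, 2022.

[18] R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

[19] N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

### A.1 Proof of Theorem 4

Write $\|U\|_2=(\mathbb E|U|^2)^{1/2}$ and $\epsilon=\kappa T_1+T_2$. We first show that

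$$\|\hat w-w\|_2\le\sqrt{T_1}+100\sqrt\epsilon.\tag{7}$$

Since $|\hat w-w|\le2$, we may assume that $T_1\le4$ and $\epsilon\le1/16$.

**Reweighting.** Let $H=(I+XX^\top/m)^{-1/2}$, $A=HX\Theta$, $A_b=HX\Theta_b$ and $\zeta=H\xi$. Then

$$A^\top A=G,\qquad Hy=Aw+\zeta,\qquad \mathbb E\zeta\zeta^\top\preceq I,$$

and (4) reads $A_1^\top A_2\tilde w=A_1^\top Hy$. By (3), with $f_{bi}=HXh_{bi}$,

$$F_b:=A_b-A=\sum_if_{bi}e_{bi}^\top,\qquad\sum_if_{bi}f_{bi}^\top\preceq HXX^\top H/m.$$

The last matrix has operator norm $\kappa$ and trace $\nu$.

**The first batch.** Let $Q_0=G^{-1}A^\top$, so that $\|Q_0\|_F^2=T_1$. The matrix $P=AQ_0$ is the orthogonal projection onto the range of $A$. Apply Lemma 3 to $\Delta_1=Q_0F_1$, for which $t\le\kappa T_1$. Its event $\Omega_1$ fails with probability at most $5\epsilon$.

We have $A_1=A(I+\Delta_1)+(I-P)F_1$ and $A^\top A_1=G(I+\Delta_1)$. On $\Omega_1$ we can therefore define $Q_1=(A_1^\top A)^{-1}A_1^\top$. It satisfies $Q_1A=I$ and

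$$Q_1=Q_0+J,\qquad J^\top=(I-P)F_1(I+\Delta_1)^{-1}G^{-1}.$$

Since $Q_0J^\top=0$, we have $\|Q_1\|_F^2=T_1+\|J\|_F^2$. Lemma 3, with $u_i=(I-P)f_{1i}$ and $N=G^{-1}$, gives

$$\mathbb E[\mathbf 1_{\Omega_1}\|J\|_F^2]\le22\,T_2.$$

So the variable $q=\kappa T_1+\|J\|_F^2$ satisfies $\mathbb E[\mathbf 1_{\Omega_1}q]\le22\epsilon$.

**The second batch.** Condition on a first batch in $\Omega_1$. The matrix $\Delta_2=Q_1F_2$ has the form in Lemma 3, with $t\le\kappa\|Q_1\|_F^2\le q$. Define

$$\Omega=\Omega_1\cap\{q\le1/16\}\cap\{\det(I+\Delta_2)\ge1/2\}.$$

The conditional probability that $\Omega$ fails is at most $5q$ if $q\le1/16$, and at most $1\le16q$ otherwise. Hence

$$\Pr(\Omega^c)\le5\epsilon+16\cdot22\epsilon=357\epsilon.$$

On $\Omega$ the matrix $A_1^\top A_2=(A_1^\top A)(I+\Delta_2)$ is invertible, and $\tilde w=(I+\Delta_2)^{-1}(w+Q_1\zeta)$. Thus

$$\tilde w-w=Q_0\zeta+J\zeta-\Delta_2(I+\Delta_2)^{-1}(w+Q_1\zeta).$$

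Because $\zeta$ is independent of the batches, the first two terms have second moments on $\Omega$ at most $T_1$ and $22\epsilon$.

For the third term, condition also on $\zeta$ and apply Lemma 3 with $u_i=l_i=Q_1f_{2i}$. This gives the bound $22q\,|w+Q_1\zeta|^2$ when $q\le1/16$. In that case $\mathbb E_\zeta|w+Q_1\zeta|^2\le1+T_1+1/16\le6$. So the third term has second moment on $\Omega$ at most $22\cdot6\cdot22\,\epsilon=2904\epsilon$.

Projection onto the unit ball does not increase the distance to $w$. Therefore

$$\|\hat w-w\|_2\le\sqrt{T_1}+\big(\sqrt{22}+\sqrt{2904}+2\sqrt{357}\big)\sqrt\epsilon,$$

which proves (7).

**The third batch.** We have

$$\tilde\beta-\beta=m(S+mI)^{-1}\Theta(\hat w-w)+(S+mI)^{-1}\big[X^\top\xi+m(\Theta_3-\Theta)\hat w\big].$$

The first term has norm at most $|\hat w-w|$. Given $\xi$ and $\hat w$, the vector $(\Theta_3-\Theta)\hat w$ is centered with covariance at most $I/m$. So the bracket has second moment matrix at most $S+mI$, and the second term has second moment at most $T_3$.

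The final projection does not increase the error, and it ensures $|\hat\beta-\beta|\le2$. Together with (7), this proves both claims. □

### A.2 Proof of Theorem 5

We work in an eigenbasis of $S$. By sufficiency, the labels reduce to independent observations $z_j\sim N(\sqrt{s_j}\,\beta_j,1)$. Write $D_j=s_j/(s_j+m)=\omega_j/m$.

Relabel the coordinates so that $j_i=i$ and $s_{k+1}=\dots=s_{2k}=0$. Let $R=\{2k+1,\dots,d\}$ and $\nu'=\sum_{j\in R}D_j$. By (6), $\nu'\ge\nu/2$. Let $|x|_\mu^2=\sum_i\mu_ix_i^2$. The eigenvalue constraint of $\mathcal C(\mu)$ holds whenever $|W^{1/2}\Theta x|\ge|x|_\mu$ for all $x$.

We use Assouad's argument [20] in the following form. Draw uniform signs $\sigma_i$, and then a possibly random parameter. Suppose that:

- distinct coordinates of $\beta$ equal $b_i+a_i\sigma_i$, for fixed $a_i$ and $b_i$;
- flipping one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$;
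- the parameter belongs to the class with probability at least $7/8$.

By Pinsker's inequality, any guess of $\sigma_i$ errs with probability at least $1/4$. With probability at least $1/8$, it errs and the parameter is in the class. Rounding the coordinates of $\hat\beta$ then shows that the minimax regret is at least $\frac18\sum_ia_i^2$.

All three constructions start from the matrix $\Theta^0$ whose only nonzero entries are

$$\Theta^0_{ii}=\theta_i:=2\sqrt{\mu_i/\omega_i}\le\tfrac14,\qquad \Theta^0_{k+i,i}=\tfrac12,\qquad i=1,\dots,k.$$

It satisfies $|W^{1/2}\Theta^0x|=2|x|_\mu$. Its singular values lie in $[1/2,3/4]$, even if some $\theta_i$ are replaced by zero. A perturbation of norm at most $1/4$ keeps them in $[1/4,1]$. Below, $c_L$ may change from line to line.

**The term $T_3$.** Take $w=(1,0,\dots,0)$. For each $j>k$, add $\sigma_j\delta_j$ to entry $(j,1)$, where $\delta_j^2=1/(16L(s_j+m))$. The perturbation has norm at most $1/4$ because $m\ge d$. The first $k$ rows are unchanged, so the eigenvalue constraint holds.

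A flip has divergence $2\delta_j^2(s_j+Lm)\le1/8$. The minimax regret is therefore at least $c_L\sum_{j>k}(s_j+m)^{-1}$. This sum is at least $T_3/2$, since it contains $k$ terms equal to $1/m$.

**The term $T_1$.** Take $w_1=1/2$ and $w_i=\sigma_i\delta_i$ for $i\ge2$, where $\sum_i\delta_i^2\le1/16$. For $2\le i\le k$, add $-2D_i\theta_iw_i$ to entry $(i,1)$. The perturbation has norm at most $1/8$, and

$$|W^{1/2}\Theta x|\ge2|x|_\mu-4|x_1|\Big(\sum_{i\ge2}\mu_i\delta_i^2\Big)^{1/2}\ge|x|_\mu .$$

For $i\ge2$ we have $\beta_i=(1-D_i)\theta_iw_i$ and $\beta_{k+i}=w_i/2$. Since $s_i(1-D_i)^2+mD_i^2=\omega_i$, a flip has divergence

$$2\theta_i^2\delta_i^2\big[s_i(1-D_i)^2+4LmD_i^2\big]\le32L\mu_i\delta_i^2.$$

Choose $\delta_i^2=\alpha/\mu_i$, where $\alpha$ is as large as possible subject to $\alpha\le1/(64L)$ and $\sum_i\delta_i^2\le1/16$. Since $k\ge2$, we have $\sum_{i\ge2}1/\mu_i\ge T_1/2$. The minimax regret is therefore at least $c_L\min\{1,T_1\}$.

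**The term $T_2$.** By the previous step, we may assume $T_1\le c_0$ for a small universal constant $c_0$. Let $\eta=2^{-16}$ and $\mathcal I=\{i\ge2:8\mu_i\le\eta\nu'\}$. Then

$$T_2\le4\nu'\sum_{i\ge2}\mu_i^{-2}\le4\nu'\sum_{i\in\mathcal I}\mu_i^{-2}+\frac{32}\eta T_1.\tag{8}$$

We may thus assume that $\mathcal I$ is nonempty. Note that $1\le|\mathcal I|\le\nu'T_1\le c_0\nu'$ and $k\le\mu_1T_1\le c_0\mu_1$.

We hide the weak columns using a Gaussian prior, a device familiar from the study of many instruments [6]. Replace $\theta_i$ by zero for $i\in\mathcal I$. Put $p_1=\eta$, and $p_i=8\mu_i/\nu'\le\eta$ for $i\in\mathcal I$. For $j\in R$ and $i\in\mathcal I\cup\{1\}$, set

$$\Theta_{ji}=\sqrt{p_i/m}\;g_{ji},$$

where the $g_{ji}$ are independent standard Gaussians. Take $w_1=1/2$, $w_i=\sigma_i\delta_i$ for $i\in\mathcal I$, and $w_i=0$ otherwise, with $\sum_i\delta_i^2\le1/16$. Again $\beta_{k+i}=w_i/2$.

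*Membership in the class.* If $c_0$ is small enough, each of the following events has probability at least $31/32$.

1. The random block has norm at most $1/4$. Indeed, an $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$ [21]. So the block has expected norm at most $2\sqrt{\eta d/m}\le1/128$, and Markov's inequality applies.

2. We have $g_{\mathcal I}^\top D_R\,g_{\mathcal I}\succeq(\nu'/2)I$, where $D_R=\operatorname{diag}(D_j)_{j\in R}$ and $g_{\mathcal I}$ holds the columns in $\mathcal I$. For a fixed unit vector, the quadratic form is a weighted sum of $\chi_1^2$ variables, with weights at most one and total weight $\nu'$. By Bernstein's inequality it deviates from $\nu'$ by more than $\nu'/4$ with probability at most $2e^{-c\nu'}$. A $1/4$-net bounds the failure probability by $2\cdot9^{|\mathcal I|}e^{-c\nu'}$.

3. Write $W^{1/2}\Theta x=A'x+fx_1$, where $f$ is the random part of the first column. Let $P'$ project onto the range of $A'$. Then $|P'f|^2\le\mu_1$. Indeed, $f$ is independent of $A'$ and has covariance at most $I$, so $\mathbb E|P'f|^2\le k\le c_0\mu_1$.

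On the second event, $|A'x|\ge2|x|_\mu$. Adding the third gives

$$|W^{1/2}\Theta x|\ge|A'x|-|P'f|\,|x_1|\ge|x|_\mu.$$

So the parameter is in the class with probability at least $7/8$.

*Divergence.* The law of $\hat\Theta$ does not depend on $\sigma$. The $z_j$ with $j\notin R$ are independent of the remaining data, and their law does not depend on $\sigma$ either.

Given $\hat\Theta$, the random entries $\Theta_{ji}$ are independent Gaussians with variances $p_i/(m(1+Lp_i))$. Their means $\bar\Theta_{ji}$ satisfy $\mathbb E\bar\Theta_{ji}^2\le Lp_i^2/m$. Hence, given $\hat\Theta$ and $\sigma$, the $z_j$ with $j\in R$ are independent Gaussians with means $\sqrt{s_j}\sum_i\bar\Theta_{ji}w_i$ and variances

$$1+\frac{s_j}m\sum_{i\in\mathcal I\cup\{1\}}\frac{p_iw_i^2}{1+Lp_i}\ \ge\ \gamma\Big(1+\frac{s_j}m\Big),\qquad\gamma=\frac\eta{4(1+L\eta)}.$$

These variances do not depend on the signs. By the chain rule, flipping $\sigma_i$ has divergence at most

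$$\sum_{j\in R}\frac{2\delta_i^2s_j\,Lp_i^2/m}{\gamma(1+s_j/m)}=\frac{2L}\gamma\,\delta_i^2p_i^2\nu'=\frac{128L}\gamma\cdot\frac{\delta_i^2\mu_i^2}{\nu'}.$$

Choose $\delta_i^2=\alpha\nu'/\mu_i^2$, where $\alpha$ is as large as possible subject to $\alpha\le\gamma/(256L)$ and $\sum_i\delta_i^2\le1/16$. The minimax regret is at least $c_L\min\{1,\nu'\sum_{i\in\mathcal I}\mu_i^{-2}\}$. Combining this with (8) and the first two bounds proves the theorem. □

### A.3 Proof of Corollary 6

**Stability of the rate.** For a general target covariance $\Sigma$, our quantities are

$$z^\top Wz=\min_u\big\{(z-u)^\top S(z-u)+m\,u^\top\Sigma u\big\},$$

$$\nu=\operatorname{tr}\big[S(S+m\Sigma)^{-1}\big],\qquad T_3=\operatorname{tr}\big[\Sigma(S+m\Sigma)^{-1}\big].$$

So $T_1,T_2,T_3$ change by bounded factors when $m$, $S$ and $\Sigma$ do, the matrices being compared in the semidefinite order. The same holds when $\Theta$ is multiplied on the right by a matrix whose singular values are bounded above and below.

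**Upper bound.** The procedure below is equivariant under linear changes of coordinates, so we analyze it with both views whitened. Split the unlabeled sample into parts $0,1,2,3$, each of size $N=\lfloor M/4\rfloor$.

We use the following standard bound [21]. For $N$ Gaussian samples in $\mathbb R^p$ and $p+u\le N$, we have $\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{(p+u)/N}$ with probability at least $1-2e^{-u}$. Fix a small universal $\varepsilon$ and take $C_0$ large. Outside an event of probability $Ce^{-cm}$, the joint sample covariance of part $0$ is within $\varepsilon\rho$ of the truth, and the sample covariance of $x$ in each other part is within $1/2$ of $I$.

On part $0$, compute the top $k$ sample canonical directions $\hat U,\hat V$ and the diagonal matrix $\hat R$ of their correlations. They satisfy

$$\hat\Sigma_{xv}\hat V=\hat\Sigma_x\hat U\hat R,\qquad\hat U^\top\hat\Sigma_x\hat U=\hat V^\top\hat\Sigma_v\hat V=I.$$

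On the good event, $\hat R\succeq(\rho/2)I$. Use the pivots $\frac12\hat R^{-1}\hat V^\top v$. Their population regression coefficient on $x$ is

$$\Theta=\tfrac12\Sigma_{xv}\hat V\hat R^{-1},\qquad\text{with}\quad\big\|\Theta-\tfrac12\hat\Sigma_x\hat U\big\|\le2\varepsilon.$$

So $\Theta$ has singular values in $[1/3,2/3]$. Its range lies in the canonical subspace and has dimension $k$, so the two are equal. Hence $\beta=\Theta w$ with $|w|\le3$.

By joint Gaussianity, the pivot residuals in parts $1,2,3$ are independent of $x$, given part $0$. Their covariance is at most $2I/\rho^2$. Condition on part $0$ and on all the inputs $x$. In coordinates whitened by $\hat\Sigma_x$, we have $\|\Theta\|\le1$, and the three least squares estimates satisfy (3) with $m/C$ in place of $m$. Apply Theorem 4 with radius $3$. By stability, the regret on the good event is at most $C\min\{1,T_1+T_2+T_3\}$.

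Off that event, the final projection still gives $|\hat\beta|^2\le9\|\hat\Sigma_x^{-1}\|$. The inverse Wishart formula gives

$$\mathbb E\operatorname{tr}\hat\Sigma_x^{-2}=\frac{N^2d(N-1)}{(N-d)(N-d-1)(N-d-3)}\le Cd.$$

By Cauchy–Schwarz, the bad event contributes at most $C\sqrt d\,e^{-cm/2}\le C'/m$. Since $S$ is singular, $1/m\le\min\{1,T_3\}$.

**Lower bound.** Take $(\Theta,w)\in\mathcal C(\mu)$ with the singular values of $\Theta$ in $[1/4,1]$. Let $x\sim N(0,I)$ and $v=8\rho\,\Theta^\top x+N(0,I_k)$, padded with independent noise to dimension $d'$. The nonzero canonical correlations are at least $2\rho/\sqrt{1+4\rho^2}\ge\rho$. The canonical subspace is the range of $\Theta$. Since $\|\Theta\|\le1$, orthonormalizing $\Theta$ cannot decrease the eigenvalues of $\Theta^\top W\Theta$.

The matrix of unlabeled inputs has expected norm at most $2\sqrt M$. So with probability at least $1/2$ its Gram matrix is at most $16MI$, and this event does not involve the parameter. On it, the least squares estimate of $\Theta$ is sufficient, and its columns have covariance at least $I/(1024m)$. The data, conditioned on this event, can therefore be simulated from $\Theta+Z/\sqrt{1024m}$. Theorem 5 with $L=1024$ gives the claim, with a further factor of $1/2$. □
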